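# Infill Asymptotics of the Maximum Mean Log-Likelihood Estimator With Random Sites: Counterexamples and a Short Proof of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

Liang, Cheng, Song, Park, and Yang (2013) fit a Gaussian geostatistical model by maximizing the average log-likelihood of all subsamples of a fixed size $m$. Their main theorems assert that, under infill asymptotics, the estimator approaches the maximizers of the expected log-likelihood and is asymptotically normal. Both assertions are false as stated, so neither can be given a simpler proof. This article gives counterexamples and a short proof of corrected statements for independent, identically distributed sites. Under an integrability condition, the estimator approaches the maximizers of a random function determined by the realized field. Under a further smoothness condition, if that function has a unique, interior maximizer with nonsingular Hessian, the estimator is conditionally asymptotically normal about it at rate $\sqrt n$. The proof rests on the observation that, given the field, the data are independent and identically distributed.

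KEY WORDS: Composite likelihood; Conditional central limit theorem; Inconsistency; Infill asymptotics; $U$-statistics.

## 1. INTRODUCTION

Suppose that one realization of a spatial process is measured at sites $s_1,\dots,s_n$ in a bounded region $A\subset\mathbb R^2$, according to

$$Y_i=c_i^T\beta+X(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,\tau^2).\tag{1}$$

Here $c_i$ is a vector of covariates, and $X$ is a centered Gaussian field with covariance $\sigma^2\rho_\phi(\|s-s'\|)$. To avoid inverting an $n\times n$ matrix, Liang et al. (2013), hereafter LCSPY, average the log-likelihoods of all subsamples of size $m$. Their Theorems 1 and 2 claim convergence and asymptotic normality of the resulting estimator when $n\to\infty$ with $A$ and $m$ fixed. These claims are repeated in the survey of Wang et al. (2015). We know of no later proof or correction.

Two lines of work give reason to doubt them. The first concerns what can be learned in a bounded region. Lahiri (1996) showed that familiar estimators can have random limits, and Zhang (2004) showed that some Matérn parameters have no consistent estimator. The second concerns likelihoods built from small subsets. Bachoc, Bevilacqua, and Velandia (2019) proved that a weighted pairwise likelihood estimator can be inconsistent for a consistently estimable parameter. Their result for a variance parameter with known correlation is the closest precedent for our Section 4.1. Bachoc and Lagnoux (2020) found non-Gaussian limits for composite likelihood estimators. Chen et al. (2021) obtained error bounds for minibatch Gaussian likelihoods whose statistical term decreases with $m$ rather than $n$.

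In this article, we disprove the two theorems and prove replacements for iid sites. The obstruction is already visible when $m=1$, the mean is zero, and $\sigma^2=\tau^2=\theta$ has true value 1. The solution of the estimating equation is then

$$\frac1{2n}\sum_{i=1}^nY_i^2\ \longrightarrow\ \frac12\Big(1+\int X^2\,d\nu\Big),$$

where $\nu$ is the law of the sites. This limit is random and is not normal.

The remedy is to condition on $X$, which makes the observations iid. The proof then needs none of the main devices of LCSPY: an auxiliary population, a central limit theorem for finite-population $U$-statistics, or a limit theorem for empirical measures of random fields. The only central limit theorem used is the one for iid sums. The individual steps are classical. Conditioning is the usual approach to exchangeable sequences (Blum et al. 1958), Lemma 1 is the projection of Hoeffding (1948), and Lemma 2 is a uniform law in the style of Jennrich (1969). They are combined as usual for $M$-estimators (van der Vaart 1998, chap. 5; see Honoré and Powell 1994 for $U$-statistic criteria). Both lemmas are proved here.

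Section 2 sets out the estimator and the original claims. Section 3 states the corrected theorems, Section 4 gives the counterexamples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. THE MAXIMUM MEAN LOG-LIKELIHOOD ESTIMATOR

Throughout, the pairs $(s_i,c_i)$ are iid, $s_1$ has law $\nu$, and $E\|c_1\|^4<\infty$. This covers the simulation designs of LCSPY. The design, the field, and the errors are independent. The correlation $\rho_\phi(h)$ is continuous in $(\phi,h)$, and we take a jointly measurable version of $X$. The quantities $\beta,\sigma^2,\phi,\tau^2$ are continuous functions of a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^d$. An asterisk marks true values.

Put $W_i=(s_i,c_i,Y_i)$. For a symmetric function $h$ of $m$ observations, let

$$U_nh=\binom nm^{-1}\sum_{|I|=m}h(W_I),$$

where $I$ runs over subsets of $\{1,\dots,n\}$, and write $Eh$ for $Eh(W_1,\dots,W_m)$. Let $C_I$ and $R_I$ be the covariate and correlation matrices of subsample $I$, and let $\Sigma_I=\sigma^2R_I+\tau^2\mathrm{Id}$. The subsample log-likelihood is

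$$l_\theta(W_I)=-\tfrac12\log\det(2\pi\Sigma_I)-\tfrac12(Y_I-C_I\beta)^T\Sigma_I^{-1}(Y_I-C_I\beta).$$

The estimator $\tilde\theta_n$ is a measurable maximizer over $\Theta$ of $M_n(\theta)=U_nl_\theta$. In a differentiable model, an interior maximizer solves

$$\nabla M_n(\theta)=0.\tag{2}$$

LCSPY state their theorems for a solution of (2) and treat it as a maximizer in their proofs. Our counterexamples cover both definitions. Their Theorems 1 and 2 make the following claims.

**(L1)** The distance from $\tilde\theta_n$ to $\Theta_0=\arg\max_\Theta El_\theta$ tends to zero in probability.

**(L2)** If the parameter is consistently estimable and condition (S) below holds, then $\tilde\theta_n-\theta_*$ is asymptotically normal with mean zero and covariance $H_*^{-1}\mathrm{var}\{\nabla M_n(\theta_*)\}H_*^{-1}$, where $H_*=E\nabla^2l_{\theta_*}$.

Condition (S) is condition (iv) of their Lemma 4. For $1\le k\le m-1$, let $g_k=E(\nabla l_\theta\mid W_1,\dots,W_k)$. The condition asks that the sample second moment of $g_k$ be almost surely bounded in $n$, and that $n^\alpha$ times the norm of its sample covariance diverge for every $\alpha>0$.

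## 3. INFILL ASYMPTOTICS OF $\tilde\theta_n$ GIVEN THE FIELD

Let $P_X$, $E_X$, and $\mathrm{var}_X$ refer to the randomness of the design and the errors, with the path of $X$ held fixed. For a fixed path, each $W_i$ is the same function of $(s_i,c_i,\varepsilon_i)$. Hence

$$W_1,W_2,\dots\ \text{are iid under }P_X.\tag{3}$$

The size $m$ is fixed in this section. We use two regularity conditions.

**(A1)** Almost surely $l_\theta$ is continuous in $\theta$, and $E\sup_\Theta|l_\theta|<\infty$.

**(A2)** Almost surely $l_\theta$ is twice continuously differentiable in the interior of $\Theta$, and $E\sup_B(\|\nabla l_\theta\|^2+\|\nabla^2l_\theta\|)<\infty$ for every closed ball $B$ in that interior.

By Fubini's theorem, applied to countably many balls, these conditions also hold under $P_X$ for almost every path.

*Remark 1.* If $\tau^2>0$ on $\Theta$, the eigenvalues of $\Sigma_I$ lie in a fixed compact subset of $(0,\infty)$. Then $|l_\theta|$ is at most a constant times $1+\|Y_I\|^2+\|C_I\|^2$, which gives (A1). Suppose also that the parameterization is twice continuously differentiable and that $\rho_\phi(h)$ has two $\phi$-derivatives continuous in $(\phi,h)$. The same bound then holds on $B$ for the derivatives of $l_\theta$, which gives (A2). This includes the exponential family and the Matérn family with fixed smoothness.

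### 3.1 Convergence of $\tilde\theta_n$

One inequality supplies both the law of large numbers and the central limit theorem that we need.

*Lemma 1.* Let $W_1,W_2,\dots$ be iid, and let $h$ be symmetric with $Eh^2<\infty$. Put $h_1(w)=Eh(w,W_2,\dots,W_m)-Eh$. Then, for $n\ge m$,

$$E\Big\{U_nh-Eh-\frac mn\sum_{i=1}^nh_1(W_i)\Big\}^2\le\frac{m^4}{n^2}\,Eh^2.$$

*Lemma 2.* Let $W_1,W_2,\dots$ be iid. Let $h_\theta$ be symmetric and almost surely continuous in $\theta$ on a compact set $B$, with $E\sup_B|h_\theta|<\infty$. Then $Eh_\theta$ is continuous, and $E\sup_B|U_nh_\theta-Eh_\theta|\to0$.

In view of (3), the limit of $M_n$ is the random function $M_X(\theta)=E_Xl_\theta$. Let $\Theta_X$ be its set of maximizers in $\Theta$. The following theorem replaces (L1).

*Theorem 1.* In the setting of Section 2, assume (A1). For almost every path and every $\epsilon>0$,

$$P_X\{d(\tilde\theta_n,\Theta_X)\ge\epsilon\}\to0.$$

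Consequently, $d(\tilde\theta_n,\Theta_X)\to0$ in probability unconditionally.

*Remark 2.* The error in LCSPY enters at their (A.2) and (A.4), where sample averages over the field are taken to converge to unconditional expectations. In fact, $n^{-1}\sum_iX(s_i)\to\int X\,d\nu$. This limit has variance $\sigma_*^2E\rho_{\phi_*}(\|s_1-s_2\|)$, which is positive for the exponential correlation. Their Lemma 1 therefore fails even for the sample mean.

### 3.2 Asymptotic Normality of $\tilde\theta_n$

The next theorem replaces (L2). It uses neither consistent estimability nor condition (S).

*Theorem 2.* In the setting of Section 2, assume (A1) and (A2). Consider the paths for which $\Theta_X$ is a single interior point $\theta_X$ of $\Theta$ and $H_X=E_X\nabla^2l_{\theta_X}$ is nonsingular. For almost every such path, under $P_X$,

$$\sqrt n\,(\tilde\theta_n-\theta_X)\Rightarrow N\big(0,\ m^2H_X^{-1}\Gamma_XH_X^{-1}\big),\tag{4}$$

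where $\Gamma_X=\mathrm{var}_X\{E_X(\nabla l_{\theta_X}\mid W_1)\}$. Moreover, $n\,\mathrm{var}_X\{\nabla M_n(\theta_X)\}\to m^2\Gamma_X$.

*Remark 3.* By the last assertion, (4) is the sandwich formula of (L2) with every expectation taken given $X$, including the expectation that defines the center.

## 4. COUNTEREXAMPLES

The two examples below show that the random center cannot in general be replaced by the true parameter. The first disproves (L1) and (L2). The second shows that inconsistency persists when all parameters are estimated.

### 4.1 An Unknown Scale

Let the mean be zero, let $\rho$ be any known continuous correlation function, and set

$$\sigma^2=\tau^2=\theta,\qquad\Theta=[1/2,3/2],\qquad\theta_*=1.\tag{5}$$

Put $q(W_I)=Y_I^T(R_I+\mathrm{Id})^{-1}Y_I/m$ and $Q_n=U_nq$. Up to a term free of $\theta$,

$$M_n(\theta)=-\frac m2\Big(\log\theta+\frac{Q_n}\theta\Big).$$

Thus $Q_n$ is the only positive solution of (2), and $\tilde\theta_n$ is the point of $\Theta$ nearest to $Q_n$.

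Let $v=E\rho(\|s_1-s_2\|)^2$. This is positive, because $\rho$ is continuous, $\rho(0)=1$, and two iid sites fall within any given positive distance with positive probability.

*Theorem 3.* In model (5), the following hold for every fixed $m\ge1$.

(i) $\Theta_0=\{1\}$, the parameter is consistently estimable, and (S) holds with a bound that may depend on the realization.

(ii) For all $n\ge m$, we have $EQ_n=1$ and

$$\frac v{2m^2}\le\mathrm{var}(Q_n)\le\frac2m.\tag{6}$$

(iii) Let $T_n$ be either $Q_n$ or $\tilde\theta_n$. Then $T_n$ converges in probability to a nonconstant random variable. There are no constants $a_n$ and $b_n>0$ for which $(T_n-a_n)/b_n\Rightarrow N(0,1)$.

*Remark 4.* For $m=1$, condition (S) is empty, so (L2) fails however that condition is read. For $m\ge2$, requiring a nonrandom bound would make (L2) vacuous. Indeed, at $\theta_*$ the function $g_1$ is a polynomial in $Y_1$ with mean zero given $(s_1,c_1)$, so it is either unbounded or almost surely zero.

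*Remark 5.* The failure is not caused by roots falling outside $\Theta$. Write $\theta=1+\frac12\sin t$ with $|t|\le\pi/2$. The maximizer in $t$ then always solves the score equation, since $d\theta/dt$ vanishes at the endpoints. At interior points the score is only multiplied by a nonzero constant, so the hypotheses persist. The maximizer still has a bounded, nonconstant limit.

### 4.2 All Parameters Unknown

Write $\|X\|_\nu^2=\int X^2d\nu$.

*Theorem 4.* In the setting of Section 2, let $\theta=(\beta,\sigma^2,\phi,\tau^2)$ range over a compact rectangle on which $\sigma^2,\tau^2>0$, with $\theta_*$ in its interior. Fix $m\ge1$. There is a $\delta>0$ such that, for almost every path with $\|X\|_\nu<\delta$, the set

$$B_\delta=\{\theta\in\Theta:|\tau^2-\tau_*^2|\le\delta\}$$

contains neither a maximizer of $M_n$ nor a solution of (2), with $P_X$-probability tending to one. Furthermore,

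$$\liminf_{n\to\infty}P(|\tilde\tau_n^2-\tau_*^2|>\delta)\ge P(\|X\|_\nu<\delta)>0.$$

*Remark 6.* The abstract of LCSPY describes the limit as a set of parameters with equivalent Gaussian measures. Theorem 4 also excludes convergence to the equivalence class of $\theta_*$. To see this, fix the design, choose a convergent subsequence of $(s_i,c_i)$, and split it into consecutive disjoint pairs. Within pairs, the differences of the $Y_i$ equal the differences of the $\varepsilon_i$ up to terms that vanish in mean square. Half their average square therefore tends to $\tau^2$ in probability. Hence different nuggets give mutually singular measures.

## 5. DISCUSSION

With iid sites and fixed $m$, the mean log-likelihood estimates a functional of the realized field. More observations reduce the error about that functional, but they do not move it toward $\theta_*$. In model (5), if $m=m_n$ is allowed to vary, the estimator is consistent exactly when $m_n\to\infty$. Sufficiency follows from (6). Necessity follows from Theorem 3(iii), applied along a subsequence on which $m_n$ is constant.

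The corrected results have limits. They are proved for iid sites only. The uniqueness, interiority, and nonsingularity in Theorem 2 are assumptions on the path. In model (5) they hold whenever $E_Xq\in(1/2,3/2)$, with $\theta_X=E_Xq$ and $H_X=-m/(2\theta_X^2)$. We have not determined their probability in the full model. Finally, Theorems 3 and 4 of LCSPY concern the stochastic approximation algorithm for a fixed dataset and are not examined here.

## APPENDIX

### Proof of Lemma 1

Let $r(w_1,\dots,w_m)=h(w_1,\dots,w_m)-Eh-\sum_jh_1(w_j)$. The expression in braces is $U_nr$. The kernel $r$ has mean zero given any one argument. It is therefore orthogonal to $h-r$, so $Er^2\le Eh^2$. Conditioning on the shared observation, if there is one, also gives

$$E\{r(W_I)r(W_J)\}=0\quad\text{when }|I\cap J|\le1.$$

The proportion of pairs $(I,J)$ with $|I\cap J|\ge2$ is at most $\binom m2(m/n)^2$. By the Cauchy–Schwarz inequality, each such pair contributes at most $Er^2$. ∎

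### Proof of Lemma 2

Lemma 1 gives $E(U_nh-Eh)^2=O(1/n)$ for bounded $h$. Since $E|U_nh|\le E|h|$, truncation yields $E|U_nh-Eh|\to0$ for every integrable $h$.

Let $\omega_\eta=\sup\{|h_\theta-h_{\theta'}|:\theta,\theta'\in B,\ \|\theta-\theta'\|\le\eta\}$. By dominated convergence, $E\omega_\eta\to0$ as $\eta\to0$, so $Eh_\theta$ is continuous. For a finite $\eta$-net $F\subset B$,

$$E\sup_B|U_nh_\theta-Eh_\theta|\le\sum_{\theta\in F}E|U_nh_\theta-Eh_\theta|+2E\omega_\eta.$$

Let $n\to\infty$ and then $\eta\to0$. ∎

### Proof of Theorem 1

By (3) and Lemma 2, $M_X$ is continuous and

$$0\le\max_\Theta M_X-M_X(\tilde\theta_n)\le2\sup_\Theta|M_n-M_X|\to0$$

in $P_X$-probability. On the compact set $\{\theta\in\Theta:d(\theta,\Theta_X)\ge\epsilon\}$, the function $M_X$ stays a positive distance below its maximum. This proves the first assertion. Bounded convergence gives the second. ∎

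### Proof of Theorem 2

Work under $P_X$, and take a closed ball $B$ centered at $\theta_X$ in the interior of $\Theta$. By Theorem 1, $\tilde\theta_n\in B$ with probability tending to one. On that event,

$$0=\nabla M_n(\theta_X)+H_n(\tilde\theta_n-\theta_X),\qquad H_n=\int_0^1\nabla^2M_n\{\theta_X+t(\tilde\theta_n-\theta_X)\}\,dt.$$

Theorem 1 and Lemma 2, applied to the entries of $\nabla^2l_\theta$ on $B$, give $H_n\to H_X$ in probability.

Let $h=\nabla l_{\theta_X}$. Condition (A2) permits differentiation under $E_X$, so $E_Xh=\nabla M_X(\theta_X)=0$. By Lemma 1, applied to each coordinate,

$$\sqrt n\,\nabla M_n(\theta_X)=\frac m{\sqrt n}\sum_{i=1}^nh_1(W_i)+e_n,\qquad E_X\|e_n\|^2=O(1/n).$$

The summands are iid and centered, with covariance $\Gamma_X$. This gives the variance limit, and (4) follows from the central limit theorem and Slutsky's lemma. ∎

### Proof of Theorem 3

*Part (ii).* Condition on the sites. Gram–Schmidt orthogonalization writes $m\,q(W_I)$ as the sum of the squares of $m$ independent standard normal linear forms in $Y_I$. The first form can be taken to be $Y_i/\sqrt2$ for any chosen $i\in I$. Thus $q$ has mean 1 and variance $2/m$, whatever the sites. This gives $EQ_n=1$ and, by Jensen's inequality, the upper bound in (6).

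Jointly normal standard variables satisfy $\mathrm{cov}(\xi^2,\zeta^2)=2\,\mathrm{corr}(\xi,\zeta)^2\ge0$. Keeping only the first form from each subsample, we get, for $i\in I$ and $j\in J$,

$$\mathrm{cov}\{q(W_I),q(W_J)\mid\text{sites}\}\ge\frac2{m^2}\,\mathrm{corr}(Y_i,Y_j\mid\text{sites})^2.$$

The correlation is $\rho(\|s_i-s_j\|)/2$ if $i\ne j$ and is 1 otherwise. Taking expectations and averaging over $I,J$ gives the lower bound.

*Part (iii).* Put $Q_X=E_Xq\ge0$. Lemma 1 gives $E_X(Q_n-Q_X)^2\le\kappa_mE_Xq^2/n$ for a constant $\kappa_m$. Hence $Q_n\to Q_X$ in $L^2$. By (ii), $Q_X$ has mean 1 and positive variance, so it has mass on both sides of 1. Its projection onto $\Theta$ is therefore nonconstant too. For either choice of $T_n$, the limit $T$ is nonnegative and nonconstant.

The convergence of types theorem (Billingsley 1995, Theorem 14.2) states that if $T_n\Rightarrow T$ and $(T_n-a_n)/b_n\Rightarrow Z$, with $b_n>0$ and both limits nonconstant, then $T$ has the law of $a+bZ$ for some $a$ and $b>0$. Since $T\ge0$, the variable $Z$ cannot be standard normal.

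*Part (i).* Up to a constant, $El_\theta=-\frac m2(\log\theta+1/\theta)$, so $\Theta_0=\{1\}$. Under any $\theta$, the full-sample statistic $Y^T(R+\mathrm{Id})^{-1}Y/n$ has law $\theta\chi_n^2/n$ and is therefore consistent.

For (S), the score is $h=m(q-\theta)/(2\theta^2)$. With $J=\{1,\dots,k\}$, the Gram–Schmidt representation gives

$$g_k=\frac{Y_J^T(R_J+\mathrm{Id})^{-1}Y_J+m-k-m\theta}{2\theta^2}.$$

This has a finite second moment. Given the path and the sites, $Y_J$ has a density, so $\mathrm{var}_X(g_k)>0$. The strong law for $U$-statistics states that a $U$-statistic of iid variables with an integrable kernel converges almost surely to its mean (Serfling 1980, sec. 5.4). Applied under $P_X$, it shows that the sample second moment and sample variance of $g_k$ have finite, positive limits. This proves (S).

LCSPY also give a variant of (S) in their (16), where $g_k$ is replaced by the average of $h$ over all completions of a $k$-tuple within the sample. This variant holds as well. By Jensen's inequality, the sample second moment of that average is at most $U_nh^2$, which converges. Define $h_1$ as in Lemma 1 under $P_X$. It is a nonconstant quadratic in $Y_1$, so $E_Xh_1^2>0$. The sample covariance of the average with $h_1$ of the first argument equals that of $h$, and so tends to $E_Xh_1^2$ by the strong law. The sample variance of $h_1$ has the same limit. The Cauchy–Schwarz inequality then keeps the sample variance of the average away from zero. ∎

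### Proof of Theorem 4

Consider the directional derivative

$$D=(\beta_*-\beta)^T\partial_\beta-2\tau^2\partial_{\tau^2}.$$

For one subsample, drop the index $I$, let $x$ be the vector of field values, and put $b=C(\beta_*-\beta)$. The residual is $z=Y-C\beta=b+x+\varepsilon$, and

$$Dl_\theta=b^T\Sigma^{-1}z+\tau^2\,\mathrm{tr}\,\Sigma^{-1}-\tau^2z^T\Sigma^{-2}z.$$

Let $G=\Sigma^{-1}-\tau^2\Sigma^{-2}=\sigma^2\Sigma^{-1}R\Sigma^{-1}$. This matrix is positive semidefinite. Since the eigenvalues of $R$ are nonnegative and sum to $m$, we have $\mathrm{tr}\,G\ge m\sigma^2/(m\sigma^2+\tau^2)^2$. Integrating out $\varepsilon$ gives

$$\begin{aligned}E_XDl_\theta=E_X\big\{&b^TGb+\tau^2\,\mathrm{tr}\,G+\tau^2(\tau^2-\tau_*^2)\,\mathrm{tr}\,\Sigma^{-2}\\&+b^T(\Sigma^{-1}-2\tau^2\Sigma^{-2})x-\tau^2x^T\Sigma^{-2}x\big\}.\end{aligned}$$

Both $\|\Sigma^{-1}\|$ and $E\|b\|^2$ are uniformly bounded on $\Theta$, and $E_X\|x\|^2=m\|X\|_\nu^2$. Hence there are nonrandom constants $\gamma,\kappa>0$ such that, throughout $\Theta$,

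$$E_XDl_\theta\ge\gamma-\kappa\big(|\tau^2-\tau_*^2|+\|X\|_\nu+\|X\|_\nu^2\big).$$

Choose $\delta>0$ so that $\kappa(2\delta+\delta^2)\le\gamma/2$ and $\tau_*^2-\delta$ exceeds the smallest nugget in $\Theta$.

The kernel $Dl_\theta$ is continuous in $\theta$ and is bounded in absolute value by a constant times $1+\|Y\|^2+\|C\|^2$. If $\|X\|_\nu<\delta$, Lemma 2 therefore gives $\inf_{B_\delta}DM_n>0$ with $P_X$-probability tending to one. On this event, (2) has no solution in $B_\delta$. Nor is there a maximizer in $B_\delta$: a short step in the direction $D$ moves $\beta$ toward $\beta_*$ and lowers $\tau^2$, so it stays in $\Theta$ and increases $M_n$. Fatou's lemma gives the bound on the lower limit.

It remains to show that $P(\|X\|_\nu<\delta)>0$, for which we use a standard symmetrization. Since $L^2(\nu)$ is separable, some open ball of radius $\delta/2$ contains $X$ with probability $p>0$. For an independent copy $X'$, we then have $P(\|X-X'\|_\nu<\delta)\ge p^2$. As $(X-X')/\sqrt2$ has the law of $X$, it follows that $P(\|X\|_\nu<\delta)\ge p^2$. ∎
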